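# THE POWER OF SEQUENTIAL ALGORITHMS FOR MULTI-DIMENSIONAL VECTOR ASSIGNMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *multi-dimensional vector assignment* (MVA) problem, $m$ lots of $n$ vectors are combined into $n$ stacks, and the cost of a stack depends on its component-wise maximum. A *sequential* algorithm places each lot before it sees the next one, as in the layer-by-layer integration of semiconductor wafers. Dokka, Crama and Spieksma showed that the greedy sequential rule has worst-case ratio exactly $m/2$ for monotone submodular costs. We determine the best ratio of any randomized sequential algorithm, when the instance is fixed in advance and running time is unrestricted. For monotone submodular costs and $n\ge m^2$, this ratio is
$$\Theta\big(\min\{m,\sqrt{m\log n}\}\big).$$
The upper bound comes from a new algorithm. The lower bound persists, up to a factor $m^{\varepsilon}$, for binary vectors and additive costs, provided that $m$ is large and $\log n\ge(\log m)^{C(\varepsilon)}$. When the lots arrive in random order, we obtain the ratio $O(\log m\,\log(mn))$ for monotone submodular costs. This is optimal up to a power of $\log m$ when $m\le n\le 2^m$. For costs that are only monotone and subadditive, the ratio in arbitrary order is $\Theta(m)$ whenever $n\ge m$.

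**Key words.** multi-dimensional assignment; online algorithms; worst-case analysis; submodularity; wafer-to-wafer integration

**AMS subject classifications.** 90C27, 68W27

## 1. Introduction.

### 1.1. Problem statement.

An instance of MVA consists of *lots* $V_1,\dots,V_m$ and a cost function $c:\mathbb Z_+^p\to\mathbb R_+$. Each lot is a list of $n$ vectors of $\mathbb Z_+^p$, called *wafers*. Wafers are regarded as distinct objects even when they are equal as vectors. A feasible assignment distributes them over $n$ *stacks*, each receiving one wafer per lot. The stack $(u^1,\dots,u^m)$ costs $c(u^1\vee\dots\vee u^m)$, where $\vee$ is the component-wise maximum, and the total cost is to be minimized.

The *wafer-to-wafer integration* problem (WWI) is the case of binary vectors and $c(u)=\sum_i u_i$. There, a coordinate is a *die*, and an entry 1 marks a bad die.

We ask how much is lost when the stacks must be built one lot at a time, without knowledge of the later lots.

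EXAMPLE 1. *Consider WWI with $V_1=\{10,00\}$ and $V_2=\{01,00\}$, where $V_3$ is either $\{11,00\}$ or $\{10,01\}$. The optimum is 2 in both cases. It requires the wafers $10$ and $01$ of the first two lots to be together in the first case, and apart in the second. If the cases are equally likely, every sequential algorithm pays at least $5/2$ on average.*

### 1.2. Wafer-to-wafer integration and related work.

WWI models the loss of yield when wafers are bonded into three-dimensional circuits. Procedures that add one layer at a time were studied experimentally by Reda, Smith and Smith [15] and by Taouil et al. [17]. Their worst-case analysis was begun by Dokka et al. [7].

Our starting point is the work of Dokka, Crama and Spieksma [8], who proved the following results.

- For monotone subadditive costs, every feasible assignment is within a factor $m$ of the optimum.
- For monotone submodular costs, attaching each lot by a minimum-cost matching has ratio exactly $m/2$. Their tight example has $n=m$.
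- For additive costs, the same rule started with the heaviest lot has ratio between $\Omega(\sqrt m)$ and $\frac12(m+1)-\frac14\ln(m-1)$.

They asked where the truth lies in the last range. We address the corresponding question for the whole class of sequential algorithms. We know of no earlier sequential algorithm with ratio $o(m)$ for $n\ge m$, and of no earlier lower bound growing with $m$ that holds for the whole class regardless of running time.

Later work on MVA concerns the offline problem. Bougeret, Duvillié and Giroudeau [3] show that, under the unique games conjecture, a ratio $n-\varepsilon$ is NP-hard to achieve for fixed $n$. Parameterized complexity is studied in [4], and a non-partite variant in [9]. The online submodular assignment problem of Hathcock et al. [12] is a maximization problem, different from ours.

Our proofs adapt several known ideas.

- The threshold scan of Lemma 3.1 appears in the decomposition of submodular functions by Gupta, Hardt, Roth and Ullman [10].
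- Lemma 3.2 is the multiplicative method for online covering [1, 6].
- Lemma 3.3 is an exponential-moment variant of Walkup's bound for random assignments [18].
- For random order, we use a multiscale entropy as in Bubeck et al. [5] and the standard online-to-batch argument. Entropy potentials were applied to random-order covering by Gupta, Kehne and Levin [11].
- The matroids of Section 4 follow a construction of Balcan and Harvey [2].
- Section 5 combines local decoding of Reed–Muller codes (see [13] for local decodability), Shamir's secret sharing [16], and the polynomial designs of Nisan and Wigderson [14].

We prove all the versions that we need.

### 1.3. Contents of the paper.

Section 2 defines the model, describes the main algorithm and states the results. Section 3 proves the upper bounds. Section 4 proves the lower bounds for submodular and subadditive costs, and Section 5 those for WWI. Section 6 lists open questions.

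## 2. Problem formulation, properties, algorithms and results.

### 2.1. Problem formulation.

A *sequential algorithm* knows $m$ and $n$. At step $t$ it receives $V_t$ and irrevocably assigns its wafers to the $n$ stacks, one to each. It may use randomness, and it may evaluate $c$ on maxima of wafers seen so far. It has *ratio* $\rho$ if its expected cost is at most $\rho$ times the optimum on every fixed instance. This is the competitive ratio against an oblivious adversary.

Let $\rho^{sub}(m,n)$ be the infimum of the ratios achievable for monotone submodular costs, with $p$ arbitrary and no limit on running time. Define $\rho^{WWI}(m,n)$ likewise for WWI. The subscript *rand* indicates that the lots of a fixed instance arrive in uniformly random order.

Throughout, $m,n\ge2$, logarithms written $\log$ are to base 2, constants in asymptotic notation are absolute, and
$$L=\log(mn),\qquad H=\min\{m,\log n\}.$$

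### 2.2. Properties of the cost function.

The function $c$ is *monotone* if $u\le v$ implies $c(u)\le c(v)$. It is *subadditive* if always $c(u\vee v)\le c(u)+c(v)$. It is *submodular* if always $c(u\vee v)+c(u\wedge v)\le c(u)+c(v)$, where $\wedge$ is the component-wise minimum.

Let $c$ be monotone and submodular. For a set $S$ of wafers, put
$$f(S)=c\Big(\bigvee_{v\in S}v\Big)-c(0),\qquad f(v\mid S)=f(S\cup\{v\})-f(S).$$
Then $f$ is a monotone submodular set function with $f(\emptyset)=0$. Replacing $c$ by $f$ lowers the cost of every assignment by $nc(0)$, so it suffices to prove upper bounds for $f$. We write OPT for the optimum under $f$. The *weight* of a lot $V$ is $w(V)=\sum_{v\in V}f(\{v\})$, and it is at most OPT.

For all sets $S$ and $Z$ of wafers,
$$f(S)\le f(Z)+\sum_{v\in S}f(v\mid Z). \tag{2.1}$$

### 2.3. The reservation algorithm.

Inequality (2.1) suggests that each stack should reserve a set $Z$, so that later wafers add little to it. A useful $Z$ may contain wafers that have not yet arrived, so we refer to wafers by name.

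The *name* $(t,j)$ designates the $j$th wafer of the $t$th lot to arrive. For a set $I$ of names, $I_t$ denotes the set of wafers named by $I$ in the first $t$ lots.

Fix a guess $\Gamma>0$ for OPT. A *$k$-plan* is a pair $h=(B,I)$, where $I$ is a set of at most $k$ names and the *budget* $B=B_h$ belongs to $\{\Gamma/n,2\Gamma/n,\dots,\Gamma\}$. The number of $k$-plans is $N_k\le n(mn+1)^k$. The plan *accepts* $v\in V_t$ if
$$f(I_t)\le B\qquad\text{and}\qquad f(v\mid I_t)\le B/k .$$
This can be tested at step $t$.

A *placement* of $V_t$ is a family $y_{vh}\ge0$, supported on pairs in which $h$ accepts $v$, such that
$$\sum_h y_{vh}=1\quad(v\in V_t),\qquad \sum_{v,h}B_h\,y_{vh}\le2\Gamma. \tag{2.2}$$
Its *load* is the vector $z$ with $z_h=\sum_v y_{vh}$. The loads form a polytope $P_t$.

The algorithm maintains increasing vectors that dominate a load for every lot, and turns them into random *tokens* held by the stacks. A *run* is a period during which $\Gamma$ is constant.

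**Algorithm 1** (Reservation algorithm with parameter $k=2^r$).

Place lots arbitrarily until one of positive weight arrives. Set $\Gamma$ to its weight and start a run. For this lot and each later lot $V_t$:

1. For $i=0,\dots,r$, update a vector $x^i$, indexed by the $(k/2^i)$-plans, as in Lemma 3.2. If an update fails, double $\Gamma$, start a new run with fresh vectors, and repeat this step.
2. Hand out additional tokens, so that the number of tokens of type $(i,h)$ that a stack has received in this run is Poisson with mean $8x^i_h/n$, independently over stacks and types.
3. Assign $V_t$ to the stacks as in Lemma 3.4.

### 2.4. Overview of results.

Our first two theorems determine the optimal ratio for submodular costs.

THEOREM 2.1. *For monotone submodular costs, Algorithm 1 has ratio $O(m/k+kL)$. Consequently, $\rho^{sub}(m,n)=O(\min\{m,\sqrt{m\log(mn)}\})$.*

THEOREM 2.2. *If $n\ge m^2$, then $\rho^{sub}(m,n)\ge\sqrt{mH}/240$. This holds even when all wafers are unit or zero vectors and $c$ is a matroid rank function known in advance. Hence $\rho^{sub}(m,n)=\Theta(\sqrt{mH})$ for $n\ge m^2$.*

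When $n$ is polynomial in $m$, Theorem 2.1 replaces $m/2$ by $O(\sqrt{m\log m})$. Each run of Algorithm 1 solves $(mn)^{O(k)}$ linear programs of size $(mn)^{O(k)}$. This is polynomial for fixed $k$, but in general not for the best choice of $k$.

Once the lots are large enough, the original application is almost as hard as the general case.

THEOREM 2.3. *For every $\varepsilon>0$ there are $C$ and $m_0$ such that $\rho^{WWI}(m,n)\ge m^{-\varepsilon}\sqrt{mH}$ whenever $m\ge m_0$ and $\log n\ge(\log m)^C$.*

In the instances behind Theorems 2.2 and 2.3, the lots already arrive in order of nonincreasing weight. A random order, on the other hand, helps a great deal.

THEOREM 2.4. *We have $\rho^{sub}_{rand}(m,n)=O(\log m\,\log(mn))$ and $\rho^{WWI}_{rand}(m,n)=\Omega(H/\log^5(2H))$.*

For example, when $\log n$ is about $(\log m)^C$, the best ratio for WWI is at least $m^{1/2-\varepsilon}$ in arbitrary order and polylogarithmic in $m$ in random order.

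Finally, submodularity cannot be dropped from Theorem 2.1.

THEOREM 2.5. *For monotone subadditive costs and arbitrary order, every sequential algorithm has ratio at least $\min\{m,n\}/4$.*

## 3. Proofs of approximation ratios.

In this section, $c$ is monotone and submodular.

### 3.1. Preliminary results on plans.

LEMMA 3.1. *Let $S$ contain one wafer from each lot, and let $B$ be a budget with $f(S)\le B$. Then there is a $k$-plan $(B,I)$ that names only wafers of $S$ and accepts every wafer of $S$.*

*Proof.* Scan $S$ in order of arrival. Select a wafer if its marginal cost with respect to the previously selected wafers exceeds $B/k$. The selected marginal costs sum to at most $f(S)\le B$, so at most $k$ wafers are selected. Let $I$ be the set of their names. Then $f(I_t)\le B$ for all $t$. The wafer $v$ of $S$ in lot $t$ either belongs to $I_t$ or was passed over. In both cases $f(v\mid I_t)\le B/k$. □

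Suppose that $\mathrm{OPT}\le\Gamma$. Give each stack of an optimal assignment the smallest budget that covers its cost. These budgets sum to at most $2\Gamma$. Apply Lemma 3.1 to each stack, and let $z_h^*$ count the stacks that receive plan $h$. Then
$$z^*\in P_t\quad\text{for every }t. \tag{3.1}$$

LEMMA 3.2. *There is a deterministic procedure that, on each arriving lot $V_t$, either fails or increases a vector $x$, indexed by the $k$-plans, until $x\ge z$ for some $z\in P_t$. It maintains*
$$\sum_hB_hx_h\le\Gamma\big(1+2\log(2nN_k)\big)=O(kL\Gamma). \tag{3.2}$$
*It can be started at any lot, and it never fails if $\mathrm{OPT}\le\Gamma$.*

*Proof.* Start with $x_h=1/N_k$, so that $\sum_hB_hx_h\le\Gamma$. Fail if $P_t$ is empty.

Suppose that $x$ dominates no point of $P_t$. All loads satisfy $z_h\le n$, so this remains true after restricting to the coordinates with $x_h<n$. By separation, there is a vector $\alpha\ge0$, supported on these coordinates, with
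$$\alpha\cdot x<1\le\alpha\cdot z\qquad\text{for all }z\in P_t.$$
Put $\eta=\min\{B_h/\alpha_h:\alpha_h>0\}$, and multiply each $x_h$ by $1+\eta\alpha_h/B_h\in[1,2]$. Fail if this would violate (3.2), and otherwise repeat. Each update doubles some coordinate, and no coordinate ever exceeds $2n$. Hence there are at most $N_k\log(2nN_k)$ updates in total.

Now let $\mathrm{OPT}\le\Gamma$. By (3.1), no $P_t$ is empty. The potential
$$\Phi=\sum_hB_hz_h^*\log(N_kx_h)$$
starts at 0 and never exceeds $2\Gamma\log(2nN_k)$. Since $\log(1+u)\ge u$ on $[0,1]$, an update raises $\Phi$ by at least $\eta\,\alpha\cdot z^*\ge\eta$. It raises $\sum_hB_hx_h$ by $\eta\,\alpha\cdot x<\eta$. Thus no update violates (3.2). □

### 3.2. From fractional placements to stacks.

LEMMA 3.3. *Let $(\xi_{vs})$ be an $n\times n$ matrix of independent exponential variables of mean $n$, and let the permutation $\pi$ minimize $\sum_v\exp(\xi_{v,\pi(v)}/8)$. Then, for each row $v$ and each $i\ge0$,*
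$$\Pr[\xi_{v,\pi(v)}\ge8i]\le9e^{-i}.$$

*Proof.* Let $W_j$ be the maximum, over all submatrices with $j$ rows and $n+1-j$ columns, of the smallest entry of the submatrix.

By linear programming duality, the minimum in the statement equals $\sum_va_v-\sum_sb_s$ for some numbers satisfying $a_v-b_s\le\exp(\xi_{vs}/8)$. Renumber the rows and columns so that $a$ and $b$ are nonincreasing. There are $v\le j$ and $s\ge j$ with $\xi_{vs}\le W_j$. Hence $a_j-b_j\le a_v-b_s\le e^{W_j/8}$, and the minimum is at most $\sum_je^{W_j/8}$.

Put $d=\min\{j,n+1-j\}$. There are at most $(en/d)^{2d}$ submatrices of the given shape, each with at least $dn/2$ entries. Therefore, for $\lambda\ge0$,
$$\Pr[W_j>\lambda]\le\min\big\{1,\ \big((en/d)^2e^{-\lambda/2}\big)^d\big\}\le\min\big\{1,\ (en/d)^2e^{-\lambda/2}\big\}.$$
With $u_0=\sqrt{en/d}$, this gives $\Pr[e^{W_j/8}>u]\le\min\{1,(u_0/u)^4\}$, and so $\mathbb E\,e^{W_j/8}\le\frac43u_0$. Each value of $d$ occurs at most twice. The expected minimum is thus at most
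$$\tfrac83\sqrt{en}\sum_{d=1}^nd^{-1/2}\le\tfrac{16}3\sqrt e\;n<9n.$$
The minimizer is almost surely unique, and the rows are exchangeable. Hence $\mathbb E\exp(\xi_{v,\pi(v)}/8)\le9$ for each $v$, and Markov's inequality completes the proof. □

For the next lemma, consider finitely many token types, divided into *levels* $\mathcal T_0,\dots,\mathcal T_r$. Each type $\tau$ carries a set $T_\tau$ of wafers and a number $x_\tau\ge0$. Each stack $s$ holds a Poisson number of tokens of type $\tau$, with mean $8x_\tau/n$, and all these numbers are independent. Let $Z_s$ be the union of the sets carried by the tokens of $s$.

LEMMA 3.4. *Let $V$ be a lot. Suppose that the fixed numbers $y_{v\tau}\ge0$ satisfy $\sum_{v\in V}y_{v\tau}\le x_\tau$ for all $\tau$, and $\sum_{\tau\in\mathcal T_i}y_{v\tau}=1$ for all $v$ and $i$. Then one can choose a bijection $\pi$ from $V$ to the stacks such that*
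$$\mathbb E\sum_{v\in V}f(v\mid Z_{\pi(v)})\le9\sum_{i=0}^re^{-i}\sum_{v\in V}\sum_{\tau\in\mathcal T_i}y_{v\tau}f(v\mid T_\tau)+9e^{-(r+1)}w(V).$$

*Proof.* Treat the tokens independently. Address a token of type $\tau\in\mathcal T_i$ to wafer $v$ with probability $y_{v\tau}/x_\tau$, and to no wafer with the remaining probability. Give it a uniform time stamp in $[8i,8i+8)$.

By Poisson splitting, the stamps of the tokens of stack $s$ addressed to $v$ form a Poisson process of rate $1/n$ on $[0,8r+8)$. These processes are independent over the pairs $(v,s)$. Extend them to $[0,\infty)$ with independent dummy points. Let $\xi_{vs}$ be the first point of process $(v,s)$, and choose $\pi$ as in Lemma 3.3.

Condition on the matrix $\xi$, which determines $\pi$. If $\xi_{v,\pi(v)}\in[8i,8i+8)$ with $i\le r$, then the corresponding token has type $\tau\in\mathcal T_i$ with probability $y_{v\tau}$. In that event, $f(v\mid Z_{\pi(v)})\le f(v\mid T_\tau)$. If $\xi_{v,\pi(v)}\ge8(r+1)$, we use $f(v\mid Z_{\pi(v)})\le f(\{v\})$. Lemma 3.3 bounds the probabilities of these cases by $9e^{-i}$ and $9e^{-(r+1)}$, respectively. □

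### 3.3. Monotone and submodular costs: arbitrary order.

*Proof of Theorem 2.1.* If all lots have weight zero, every assignment is optimal. Otherwise, the first guess is at most OPT, and a run with $\Gamma\ge\mathrm{OPT}$ never fails. Hence
$$\Gamma\le2\,\mathrm{OPT}\ \text{ in every run},\qquad\sum_{\text{runs}}\Gamma\le4\,\mathrm{OPT}. \tag{3.3}$$

The runs and the vectors $x^i$ depend only on the instance, and the vectors increase within a run. Step 2 can therefore be carried out by adding independent Poisson numbers of tokens.

At step $t$, let a token for the plan $(B,I)$ carry the last of the sets $I_0\subseteq\dots\subseteq I_t$ whose cost is at most $B$. These sets only grow with $t$. Let $Z_s$ be the union of the sets carried at step $m$ by all tokens of stack $s$, from all runs. By subadditivity, $f(Z_s)$ is at most the sum of the budgets of these tokens. So (3.2) and (3.3) give
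$$\mathbb E\sum_sf(Z_s)\le\sum_{\text{runs}}\ \sum_{i=0}^r8\cdot O\big(2^{-i}kL\Gamma\big)=O(kL)\,\mathrm{OPT}. \tag{3.4}$$

In Step 3, we apply Lemma 3.4 to the tokens of the current run. At level $i$ we use a placement of $V_t$ whose load is at most $x^i$. By (2.2) and the definition of acceptance, this placement satisfies $\sum_{v,h}y_{vh}f(v\mid I_t)\le2^{i+1}\Gamma/k$. Hence
$$\mathbb E\sum_{v\in V_t}f(v\mid Z_{\pi(v)})\le\frac{18\Gamma}k\sum_{i\ge0}\Big(\frac2e\Big)^i+\frac9k\,w(V_t)=O(\mathrm{OPT}/k). \tag{3.5}$$
The initial lots of weight zero contribute nothing. Summing (3.5) over the lots and using (2.1) and (3.4), we obtain the ratio $O(m/k+kL)$.

If $m\ge L$, take for $k$ a power of two within a factor 2 of $\sqrt{m/L}$. This gives the ratio $O(\sqrt{mL})$. In all cases, every feasible assignment costs at most $\sum_tw(V_t)\le m\,\mathrm{OPT}$. □

### 3.4. Monotone and submodular costs: random order.

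In random order, the algorithm can reserve only $O(\log m)$ times and merely learn in between. We first isolate the learning step.

A *forecast* $\mu$ assigns nonnegative masses to sets of wafers, with $\mu(\emptyset)\ge n$. Its *error* on a lot $V$ is
$$\mathrm{err}(\mu,V)=\min\Big\{\sum_{v,T}y_{vT}f(v\mid T):\ y\ge0,\ \sum_Ty_{vT}=1\ \ \forall v\in V,\ \sum_vy_{vT}\le\mu(T)\ \ \forall T\Big\}.$$

LEMMA 3.5. *There is a deterministic procedure that, after $t$ lots, outputs a forecast $\mu_t$ supported on sets of wafers already seen. For every order of arrival,*
$$\sum_T\mu_t(T)f(T)\le8\,\mathrm{OPT}\ \text{ for all }t,\qquad\sum_{t=1}^m\mathrm{err}(\mu_{t-1},V_t)=O(L\log m)\,\mathrm{OPT}.$$

*Proof.* First fix a guess $\Gamma\ge\mathrm{OPT}$. Let $\mathcal K=\{1,2,4,\dots,K\}$, where $m\le K<2m$.

A *chain* is a tuple $h=(B,(I^k)_{k\in\mathcal K})$ in which each $(B,I^k)$ is a $k$-plan. Put $T_t(h)=\bigcup_kI^k_t$. The chain accepts $v\in V_t$ if $f(T_t(h))\le B$ and all its plans accept $v$. Define placements, loads and $P_t$ for chains by (2.2). Lemma 3.1 names only wafers of the given stack, so (3.1) holds for chains as well.

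A *$k$-class* is the set of all chains with a given initial part $(B,I^1,I^2,\dots,I^k)$. There are $N'_k\le n(mn+1)^{2k}$ such classes, and the partitions into classes become finer as $k$ grows. For a $k$-class $u$, put
$$z_u=\sum_{h\in u}z_h,\qquad\omega_u=B/k,\qquad\delta_u=1/(mN'_k).$$
Let $\varphi(a,b)=a\ln(a/b)-a+b$. Summing over the classes of all levels $k\in\mathcal K$, define
$$D(z,z')=\sum_u\omega_u\,\varphi(z_u+\delta_u,\,z'_u+\delta_u).$$
Let $g_t(z)$ be the sum of $\omega_uz_u$ over all $k$ and all $k$-classes $u$ whose set $I^k$ names a wafer of lot $t$.

*The procedure.* Start from $z(0)=0$, and let $z(t)$ minimize $g_t(z)+D(z,z(t-1))$ over $P_t$. Denote the minimum by $\Delta_t$. The forecast $\mu_t$ puts mass $2z_h(t)$ on $T_t(h)$ for each chain $h$, and an additional mass $n$ on $\emptyset$. By (2.2), $\sum_T\mu_t(T)f(T)\le4\Gamma$.

*The sum of the $\Delta_t$.* The function $D$ is a Bregman divergence and $g_t$ is linear. The first-order optimality condition at $z(t)$, in the direction of $z^*$, therefore reads
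$$\Delta_t\le g_t(z^*)+D(z^*,z(t-1))-D(z^*,z(t)).$$
Each $I^k$ meets at most $k$ lots, so $\sum_tg_t(z^*)\le2\Gamma|\mathcal K|$. Also, $\varphi(a+\delta,\delta)\le a\ln(1+a/\delta)$ and $z^*_u\le n$. Telescoping gives
$$\sum_t\Delta_t\le2\Gamma\sum_{k\in\mathcal K}\Big(1+\frac{\ln(1+mnN'_k)}k\Big)=O(\Gamma L\log m). \tag{3.6}$$

*The error on lot $t$.* Regard $z(t)$ as supplies and $2z(t-1)$ as capacities on the chains. Process the classes from finest to coarsest. Within each class, match as much remaining supply as possible to remaining capacity. After class $u$ is processed, its unmatched supply is exactly $(z_u(t)-2z_u(t-1))_+$. Send the supply that is never matched to $\emptyset$. Composing this transport with a placement of load $z(t)$ gives a feasible solution in the definition of $\mathrm{err}(\mu_{t-1},V_t)$.

Consider a portion of wafer $v$ that is placed on a chain $h$ with budget $B$. Call level $k$ *good* for this portion if it is sent to a chain $h'$ in the same $k$-class and $I^k$ names no wafer of lot $t$. In that case $I^k_t\subseteq T_{t-1}(h')$, so the cost per unit is at most $B/k$. In every case, the cost per unit is at most
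$$f(\{v\})\le f(I^1_t)+f(v\mid I^1_t)\le2B.$$
Hence the cost per unit is at most $2B/k$ if $k$ is the smallest level that is not good, and at most $B/m$ if all levels are good. It follows that
$$\mathrm{err}(\mu_{t-1},V_t)\le2g_t(z(t))+2\sum_u\omega_u\big(z_u(t)-2z_u(t-1)\big)_++\frac{2\Gamma}m.$$
The tangent inequality $x\ln x\ge2x-e$ gives $\varphi(a,b)\ge a-2b$. Since $\varphi\ge0$, we get $(a-2b)_+\le\varphi(a+\delta,b+\delta)+\delta$. Moreover, $\sum_u\omega_u\delta_u\le2\Gamma/m$. Therefore
$$\mathrm{err}(\mu_{t-1},V_t)\le2\Delta_t+6\Gamma/m. \tag{3.7}$$

*Unknown optimum.* Choose the first guess as in Algorithm 1, and until then output mass $n$ on $\emptyset$. A run fails at lot $t$ if $P_t$ is empty, or if its sum of values $\Delta_t$ would exceed the explicit bound in (3.6). We then double $\Gamma$ and restart at lot $t$ from the zero vector.

Inequality (3.7) does not use $\Gamma\ge\mathrm{OPT}$. It also holds at the first lot of a run, where it uses only the mass on $\emptyset$. So the lots completed in a run have total error $O(\Gamma L\log m)$. The guesses satisfy (3.3), and both claims follow. □

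*Proof of the upper bound in Theorem 2.4.* Run the procedure of Lemma 3.5 in the background. Place the first lot arbitrarily. It contributes at most OPT to the sum of marginal costs in (2.1).

For $j\ge0$, *block* $j$ consists of the steps $t\le m$ with $2^j<t\le2^{j+1}$. At its start, draw an integer $t_j$ uniformly from $(2^{j-1},2^j]$, and let $\mu=\mu_{t_j-1}$. Hand out fresh tokens on $\lceil\ln m\rceil$ identical levels, each having a type with $x_T=\mu(T)$ for every set $T$. Assign each lot $V_t$ of the block by Lemma 3.4, using at every level a minimizer in the definition of $\mathrm{err}(\mu,V_t)$.

There are $O(\log m)$ blocks, so the sets carried by all tokens have expected total cost $O(\log^2m)\,\mathrm{OPT}$. Given the order and $t_j$, the expected marginal costs of $V_t$ sum to at most $15\,\mathrm{err}(\mu,V_t)+9\,\mathrm{OPT}/m$.

Given $t_j$ and the first $t_j-1$ lots, the forecast $\mu$ is fixed, and $V_t$ has the same distribution as $V_{t_j}$. The block has at most $2^j$ lots, and $t_j$ has at least $2^{j-1}$ possible values. Thus
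$$\sum_{t\in\text{block }j}\mathbb E\,\mathrm{err}(\mu,V_t)\le2\sum_{2^{j-1}<t\le2^j}\mathbb E\,\mathrm{err}(\mu_{t-1},V_t).$$
The ranges on the right are disjoint for different $j$. By Lemma 3.5 and (2.1), the expected cost is $O(L\log m)\,\mathrm{OPT}$. □

## 4. Bad instances for submodular and subadditive costs.

Each of our lower bounds uses a random instance whose optimum is always at most some number $U$. If every deterministic algorithm pays at least $\rho U$ on average, then every randomized algorithm has ratio at least $\rho$. We may therefore assume that the algorithm is deterministic.

In this section, nonzero wafers are unit vectors. We identify them with the elements of a ground set, and define $c(u)$ by applying a set function to the support of $u$.

### 4.1. Monotone and submodular costs.

Let $n\ge m^2$ and $R=\lfloor\sqrt{mH}/10\rfloor$. Theorem 2.2 is trivial if $R=0$, so assume that $R\ge1$. Put $\ell=\lfloor m/R\rfloor$ and $M=R\ell$.

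The ground set is the disjoint union of sets $E(b,i)$ of size $n$, where $b$ is a nonempty binary string of length at most $R$ and $1\le i\le\ell$. For each $\sigma\in\{0,1\}^R$, each nonempty prefix $b$ of $\sigma$, and each $i$, choose a bijection $\pi_{\sigma,b,i}:\{1,\dots,n\}\to E(b,i)$. For $1\le j\le n$, let
$$A(\sigma,j)=\{\pi_{\sigma,b,i}(j):\ b\text{ a nonempty prefix of }\sigma,\ 1\le i\le\ell\}.$$
Each of these sets has size $M$. For a set $\mathcal C$ of pairs $(\sigma,j)$, let $A(\mathcal C)$ be the union of the corresponding sets, and define the *overlap* $\mathrm{ov}(\mathcal C)=M|\mathcal C|-|A(\mathcal C)|$.

LEMMA 4.1. *The bijections can be chosen so that $\mathrm{ov}(\mathcal C)\le\ell|\mathcal C|$ whenever $|\mathcal C|\le2R$.*

*Proof.* Choose them independently and uniformly. Fix $\mathcal C$ of size $d$ with $1\le d\le2R$, and expose its $Md$ elements one at a time. Each repeats an earlier element with conditional probability at most $d/(n-d)\le4R/n$. Hence
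$$\Pr[\mathrm{ov}(\mathcal C)\ge\ell d]\le\binom{Md}{\ell d}\Big(\frac{4R}n\Big)^{\ell d}\le\Big(\frac{4eR^2}n\Big)^{\ell d}\le n^{-\ell d/4}.$$
The last step uses $R^2\le\sqrt n\,\log n/100$ and $\log n\le3n^{1/4}$.

We have $\ell\ge9\sqrt{m/H}\ge4R/H+6$ and $\log n\ge\max\{H,2\}$. It follows that $2^Rn\cdot n^{-\ell/4}\le1/2$. There are at most $(2^Rn)^d$ sets $\mathcal C$ of size $d$, so the total failure probability is at most $\sum_{d=1}^{2R}2^{-d}<1$. □

Fix such bijections, and define
$$F(S,\mathcal C)=|S\cup A(\mathcal C)|-(M-6\ell)|\mathcal C|,\qquad f(S)=\min\Big\{M,\ \min_{|\mathcal C|\le R}F(S,\mathcal C)\Big\}.$$
By Lemma 4.1,
$$F(S,\mathcal C)\ge|S\setminus A(\mathcal C)|+5\ell|\mathcal C|\qquad\text{if }|\mathcal C|\le2R. \tag{4.1}$$

LEMMA 4.2. *The function $f$ is a matroid rank function, and $f(A(\sigma,j))\le6\ell$ for all $\sigma$ and $j$.*

*Proof.* Taking $\mathcal C=\{(\sigma,j)\}$ proves the last claim. The function $f$ is integral and monotone, and $0\le f(S)\le|S|$. It remains to prove the submodular inequality for two sets $S$ and $T$.

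If $f(S)=M$ or $f(T)=M$, the inequality follows from monotonicity. Otherwise, let $\mathcal C$ and $\mathcal D$ attain $f(S)$ and $f(T)$. As a function of the pair $(S,\mathcal C)$, the function $F$ is a coverage function plus a modular function. Therefore
$$f(S)+f(T)\ge F(S\cup T,\mathcal C\cup\mathcal D)+F(S\cap T,\mathcal C\cap\mathcal D).$$
The second term on the right is at least $f(S\cap T)$. The first is at least $f(S\cup T)$ by definition if $|\mathcal C\cup\mathcal D|\le R$. If $|\mathcal C\cup\mathcal D|>R$, it is at least $5\ell R\ge M\ge f(S\cup T)$ by (4.1). □

*Proof of Theorem 2.2.* Draw $\beta\in\{0,1\}^R$ uniformly. In *phase* $t=1,\dots,R$, present the $\ell$ lots $E(\beta_1\dots\beta_t,i)$. Finish with $m-M$ lots of zero vectors. The sets $A(\beta,j)$ define a feasible assignment, so the optimum is at most $6\ell n$.

Fix a stack of the algorithm, and let $S$ be its final set of $M$ elements. Call $(\sigma,j)$ *heavy* if $|S\cap A(\sigma,j)|\ge5\ell$. Any set $\mathcal C$ of at most $2R$ heavy pairs satisfies
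$$M\ge|S\cap A(\mathcal C)|\ge5\ell|\mathcal C|-\mathrm{ov}(\mathcal C)\ge4\ell|\mathcal C|.$$
Thus there are at most $R/4$ heavy pairs. Put
$$X=\sum_{\sigma,j}\big(|S\cap A(\sigma,j)|-5\ell\big)_+.$$

Suppose that the stack receives its $5\ell$-th element of $A(\sigma,j)$ during phase $t$. Given the history up to that moment, the bits of $\beta$ after position $t$ are uniform. Phase $t+d$ adds at most $\ell$ elements of $A(\sigma,j)$. It adds none unless $\beta$ and $\sigma$ agree in positions $t+1,\dots,t+d$. The expected number of further elements is therefore at most $\sum_{d\ge0}2^{-d}\ell=2\ell$. Consequently,
$$\mathbb E X\le2\ell\sum_{\sigma,j}\Pr[(\sigma,j)\text{ is heavy}]\le M/2.$$

By (4.1), $F(S,\mathcal C)\ge M-X$ whenever $|\mathcal C|\le R$. So $\mathbb Ef(S)\ge M/2$ for every stack. The ratio is at least
$$\frac{nM/2}{6\ell n}=\frac R{12}\ge\frac{\sqrt{mH}}{240}.$$
The matching upper bound follows from Theorem 2.1, because $L\le2\log n$. □

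### 4.2. Monotone and subadditive costs.

*Proof of Theorem 2.5.* The ground set consists of the symbols $(\sigma_1,\dots,\sigma_{t-1};j)$ with $1\le t\le m$ and all entries in $\mathbb Z_n$. For $\sigma\in\mathbb Z_n^m$ and $j\in\mathbb Z_n$, let
$$A(\sigma,j)=\{(\sigma_1,\dots,\sigma_{t-1};\,j+\sigma_t):1\le t\le m\}.$$
The cost of a set is the least number of sets $A(\sigma,j)$ needed to cover it. This function is monotone and subadditive.

Draw $\beta\in\mathbb Z_n^m$ uniformly, and let $V_t=\{(\beta_1,\dots,\beta_{t-1};j):j\in\mathbb Z_n\}$. The sets $A(\beta,j)$ show that the optimum is at most $n$.

Call $j-\beta_t$ the *owner* of the wafer $(\beta_1,\dots,\beta_{t-1};j)$. The value $\beta_t$ is hidden when $V_t$ is placed, so the owners of the wafers in a stack are independent and uniform. The expected number of distinct owners is $n(1-(1-1/n)^m)\ge\min\{m,n\}/2$.

Among the presented wafers in a set $A(\sigma,j)$, all except possibly the last have owner $j$. Each covering set thus accounts for at most two owners, and every stack has expected cost at least $\min\{m,n\}/4$. □

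## 5. Bad instances for WWI.

In Section 4.1, each phase reveals a little information about the optimal assignment, and an algorithm that lacks it pays throughout the phase. To obtain the same effect with additive costs, we let the optimal stacks be codewords. Each phase reveals one message symbol, which can be read from each of many disjoint sets of positions.

LEMMA 5.1. *Let $q\ge4$ be a power of two, and let $d=q/2$. Let $\nu\ge0$ and $J\ge1$ be integers, and put $\kappa=\binom{d+\nu}\nu$ and $R=J\kappa$. Suppose that*
$$R\le q^d,\qquad Rq^\nu\le m,\qquad q^4J\le\log n.$$
*Then $\rho^{WWI}(m,n)\ge R/(8q)$. If $\nu=0$, the same bound holds in random order.*

*Proof.* Let $\mathbb F$ be the extension of $\mathbb F_q$ with $Q=q^{q^2}$ elements. Fix distinct polynomials $g_1,\dots,g_J\in\mathbb F_q[s]$ of degree less than $d$. Any two of them agree at fewer than $d$ points.

Since $d<q$, the $\kappa$ monomials of degree at most $d$ in $\nu$ variables are linearly independent as functions on $\mathbb F_q^\nu$. Fix points $z_1,\dots,z_\kappa\in\mathbb F_q^\nu$ at which their evaluation matrix is nonsingular.

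Draw independent, uniformly random homogeneous polynomials $G_1,\dots,G_J\in\mathbb F[s,x_1,\dots,x_\nu]$ of degree $d$, the zero polynomial being allowed. The $R$ values
$$b_{ji}=G_j(1,z_i)$$
are then independent and uniform in $\mathbb F$.

*The wafers.* A *position* is a triple $(s,x,y)\in\mathbb F_q\times\mathbb F_q^\nu\times\mathbb F_q$. For each tuple $r=(r_1,\dots,r_J)$ of polynomials in $\mathbb F[s]$ of degree less than $d$, define a word $W_r$ by
$$W_r(s,x,y)=\big(G_j(s,x)+r_j(s)\big)_{j:\ g_j(s)=y}.$$
There are $n_0=Q^{dJ}\le2^{q^4J}\le n$ tuples $r$.

A die is a pair consisting of a position and a possible symbol at that position. For a set $Y$ of positions, the wafer $W_r|Y$ has the bad dies $(\omega,W_r(\omega))$ for $\omega\in Y$.

There is one phase for each pair $(j,i)$. It contains one lot for each $x\in\mathbb F_q^\nu$, built on the set
$$Y=\{(s,\ x+sz_i,\ g_j(s)):s\in\mathbb F_q\}.$$
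The sets $Y$ within a phase are pairwise disjoint. The lot contains $\lfloor n/n_0\rfloor$ copies of $W_r|Y$ for every $r$. It is filled up with zero vectors and listed in lexicographic order. At least $n/2$ of its wafers are nonzero. We finish with $m-Rq^\nu$ lots of zero vectors.

Stacking together wafers with the same $r$ leaves at most one bad die per position in each stack. So the optimum is at most $nq^{\nu+2}$.

*A lot of phase $(j,i)$ is determined by $b_{ji}$.* Along $Y$, the $j$th component of $W_r$ is $G_j(s,x+sz_i)+r_j(s)$. As $r_j$ varies, this runs once through all polynomials of degree at most $d$ whose coefficient of $s^d$ is $b_{ji}$.

A component $j'\ne j$ appears at fewer than $d$ positions of $Y$, and these have distinct values of $s$. As $r_{j'}$ varies, that component takes all tuples of values equally often, whatever $G_{j'}$ is. The entries of $r$ vary independently, so the multiset of wafers depends on $G_1,\dots,G_J$ only through $b_{ji}$.

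*The cost of the algorithm.* Fix a stack and a lot of phase $(j,i)$, built on $Y$. Consider the bad dies that the stack has at the positions of $Y$ just before this lot arrives. They all come from earlier phases. Hence they are independent of $b_{ji}$, and there are at most $R$ of them at each position.

Call the stack *lucky* if some wafer of the lot has at least $d+1$ of its bad dies among them. By interpolation, $d+1$ dies at distinct positions of $Y$ are compatible with at most one value of $b_{ji}$. There are at most $(R+1)^q$ ways to choose such dies from the stack. Therefore
$$\Pr[\text{the stack is lucky}]\le\frac{(2R)^q}Q\le\Big(\frac2{q^{q/2}}\Big)^q\le\frac14.$$

In expectation, at least $n/4$ nonzero wafers of the lot go to stacks that are not lucky. Each of them creates at least $q-d=q/2$ new bad dies. Summing over the $Rq^\nu$ lots, the expected cost is at least $Rnq^{\nu+1}/8$. The ratio is thus at least $R/(8q)$.

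If $\nu=0$, each phase is a single lot. The argument then applies to every fixed order of the lots, and hence to a random order. □

*Proof of Theorem 2.3.* Put $a=\lceil1/\varepsilon\rceil$ and $C=4a+1$. Let $q$ be the least power of two with $q\ge(\log m)^a$. For large $m$ we have $q\ge4$ and $q^4\le H$. Let $J=\lfloor H/q^4\rfloor\ge H/(2q^4)$, and let $\nu$ be the largest integer with $Jq^{2\nu}\le m$. Then $\nu\ge2$.

Since $\kappa\le q^\nu$, we have $Rq^\nu\le m$. Also $R\le m\le2^q\le q^d$, so Lemma 5.1 applies.

We have $2\nu\le\log m\le q^{1/a}$ and $q^\nu\le\sqrt m$, which give $(2\nu)^\nu\le m^{1/(2a)}$. By the maximality of $\nu$, we have $q^\nu>\sqrt{m/J}/q$. Hence
$$\kappa\ge\Big(\frac q{2\nu}\Big)^\nu\ge\frac{\sqrt{m/J}}{q\,m^{1/(2a)}},\qquad\text{and so}\qquad\frac R{8q}\ge\frac{\sqrt{mH}}{12\,q^4\,m^{1/(2a)}}.$$
Since $q\le2(\log m)^a$, the last denominator is at most $m^{\varepsilon}$ for large $m$. □

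*Proof of the lower bound in Theorem 2.4.* Let $q$ be the least power of two with $q\ge\max\{4,\log H\}$. If $H<q^4$, the claim holds because every ratio is at least 1. Otherwise, take $\nu=0$ and $J=\lfloor H/q^4\rfloor$. Then $R=J\le H\le\min\{m,q^d\}$, and Lemma 5.1 gives a ratio of at least $H/(16q^5)$. □

## 6. Conclusions.

For monotone submodular costs and $n\ge m^2$, the best randomized sequential algorithm for MVA has ratio $\Theta(\min\{m,\sqrt{m\log n}\})$. In this range, a linear ratio such as that of the greedy rule is unavoidable only when $n$ is exponential in $m$. The following questions remain open.

1. What is $\rho^{WWI}(m,n)$ when $n$ is polynomial in $m$? Theorem 2.3 needs quasi-polynomial $n$, and its proof suggests that the answer is connected with the existence of short locally decodable codes.

2. What is the best ratio of a deterministic sequential algorithm? Our rounding relies on the lots being independent of the tokens.

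3. What is the exact order of $\rho^{sub}_{rand}(m,n)$? For $n\ge m$, it lies between $\Omega(H/\log^5(2H))$ and $O(H\log m)$.
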